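\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\rnd}{\mathrm{rand}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Reconstructing a Time Series from Its Ordinal Patterns:\\
Optimal Rates and the Price of Breaking Ties}
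\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal time series analysis replaces the data by their order patterns in a
sliding window of length $n$. The information lost in this step is quantified.
For a stationary series with summable $\psi$-mixing coefficients, the pattern
sequence yields the quantile level of each observation with mean squared error
$O(\log n/n^2)$, by an estimator that does not depend on the law of the series.
For independent data, a single window only achieves the order $1/n$. The new
rate, including the logarithm, is optimal for independent data and for Markov
chains with a smooth positive copula density.

For categorical Markov chains with positive transition probabilities, three
treatments of ties are compared by the smallest probability of misreading a
category. It decays exponentially in $n$ when ties are kept, and exponentially
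at a strictly slower rate when they are broken by order of appearance. Both
rates are computed. When ties are broken by adding noise, it is of exact order
$\sqrt{\log n}/n$ or $1/n$, according to an explicit condition on the
transition matrix. For serially independent pairs and alternatives of product
form, the reconstruction errors also give the order of the share of Fisher
information on cross-dependence that is lost.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of Bandt and Pompe \cite{BP}, ordinal patterns have been used to
estimate entropies, to test for serial dependence \cite{WS} and to measure the
dependence between two time series \cite{SD,SF}. These procedures share their
first step. A length $n\ge2$ is fixed, a window of $n$ consecutive observations
is moved along the series, and only the order of the values within each window
is stored.

For categorical data, such as flood classes, the windows contain ties. Schnurr
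and Fischer \cite{SF} list three customary treatments:
\begin{itemize}
\item[a)] windows with ties are discarded;
\item[b)] a small noise is added once to each observation;
\item[c)] of two equal values, the later one counts as the larger one.
\end{itemize}
They propose instead the \emph{generalized pattern}, which records for each
pair of values in the window whether the first is smaller than, equal to or
larger than the second. Their argument is that the customary treatments lose
information, and they support it with hydrological data; see also \cite{SS,TR}.
Treatment a) leaves nothing once $n$ exceeds the number of categories, so we
do not consider it further.

Here we ask how much information is lost, in a form that does not depend on a
particular statistic: \emph{how accurately can an observation be recovered from
the whole sequence of patterns of length $n$?} The question is of interest even
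without ties. Patterns are invariant under increasing transformations, so the
quantity to recover is then the quantile level $F(X_0)$, where $F$ is the
marginal distribution function.

For an ergodic series, the relative rank of $X_0$ within one window converges
to $F(X_0)$ as $n\to\infty$ \cite[Lemma 3.3]{AKM}; compare \cite{BS}. For
i.i.d.\ continuous data, the best estimate from one window has mean squared
error $1/(6(n+1))$. For finite alphabets and treatment c), long patterns retain
the entropy rate \cite{AKK}. Haruna and Nakajima \cite{HN} characterize the
words that are determined by their pattern under c). They show that, for an
ergodic Markov chain, a single window is ambiguous with exponentially small
probability. That random tie-breaking costs efficiency in classical rank tests
goes back to Putter \cite{Pu}. Estimation from comparisons of nearby items has
been studied in the Bradley--Terry model \cite{Ch}, where, unlike here, the
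comparisons are noisy and their probabilities reveal the size of differences.
We are not aware of earlier results on optimal rates for the pattern sequence.

Our first result is that overlapping windows contain far more than ranks. The
smallest mean squared error with which $F(X_0)$ can be recovered is of exact
order
\[
\frac{\log n}{n^2}
\]
for i.i.d.\ continuous data and for stationary Markov chains with a positive
$C^2$ copula density on $[0,1]^2$ (Corollary \ref{cor:main}). The upper bound
holds for every stationary series with summable $\psi$-mixing coefficients.
Under geometric absolute regularity it holds with $\log^3 n$ in place of
$\log n$.

Our second result compares the treatments of ties. For a stationary Markov
chain on $m\ge2$ ordered categories with positive transition probabilities, the
smallest probability of misreading $X_0$ is as follows (Theorems
\ref{thm:exp} and \ref{thm:rand}).
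\begin{center}
\begin{tabular}{ll}
\hline
Treatment of ties & Smallest error probability\\ \hline
generalized patterns & $\lambda_\gen^{\,n+o(n)}$\\
c) order of appearance & $\lambda_\app^{\,n+o(n)}$\\
b) noise, no two adjacent categories are twins & $\asymp 1/n$\\
b) noise, two adjacent categories are twins & $\asymp\sqrt{\log n}/n$\\ \hline
\end{tabular}
\end{center}
The rates $0\le\lambda_\gen<\lambda_\app<1$ are explicit. Two categories are
twins if they give the same conditional law of the neighboring observations,
as is always the case for independent data. Thus the two customary ways of
breaking ties behave very differently. Treatment c) only changes an exponential
rate, whereas randomization turns an exponentially small loss into a polynomial
one. For serially independent pairs and alternatives of product form, Theorem
\ref{thm:fisher} transfers these rates to the Fisher information on the
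dependence between two series.

The logarithm has a geometric origin. The points $(t/n,\,nF(X_t))$ have unit
density in a planar strip of height $n$, and the patterns link nearby points.
Small errors accumulate on the way from a point to the edge of the strip, as
for a random surface in two dimensions. Both halves of the proof adapt ideas
from that setting. For the upper bound we average over random paths that rarely
meet, following \cite{BPP,AMMSS}. In our problem there is no underlying
lattice, and the paths have to be built from the comparisons themselves. For
the lower bound we deform the data without changing any comparison, in the
spirit of the Mermin--Wagner arguments for hard constraints in \cite{Ri,MP}.

We write $|A|$ for the Lebesgue measure of $A$, and $x^+$, $x^-$ for the
positive and negative part of $x$. The letters $c,C$ denote positive constants
that do not depend on $n$ and may change from line to line. The notation
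$a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for large $n$.

Section \ref{sec:meth} defines the reconstruction errors, the assumptions and
the estimator. Section \ref{sec:LT} proves the upper and the lower bound.
Section \ref{sec:app} applies them to categorical data and to the dependence
between two series.

\section{Methodology}\label{sec:meth}

This section describes the information in a pattern sequence as a
$\sigma$-field, states the two assumptions used later, and constructs an
estimator from the patterns.

\subsection{Pattern Sequences and Reconstruction Errors}

Let $X=(X_t)_{t\in\bbz}$ be a stationary real time series with marginal
distribution function $F$. Let $(\zeta_t)$ be i.i.d.\ uniform on $(0,1)$ and
independent of $X$, and put
\[
U_t:=F(X_t-)+\zeta_t\,\big(F(X_t)-F(X_t-)\big).
\]
Then $U_t$ is uniform on $(0,1)$ and $X_t=F^{-1}(U_t)$ a.s.\ \cite{Ru}. If $F$
is continuous, $U_t=F(X_t)$. For categorical data, the order of the $U_t$ is
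the order produced by treatment b). The three kinds of pattern sequences
generate the $\sigma$-fields
\[
\cG_n^\gen:=\sigma\big(\sign(X_t-X_s)\big),\qquad
\cG_n^\app:=\sigma\big(1_{\{X_s\le X_t\}}\big),\qquad
\cG_n^\rnd:=\sigma\big(1_{\{U_s\le U_t\}}\big),
\]
where $(s,t)$ runs over all pairs of integers with $0<t-s<n$. In the absence of
ties they coincide up to null sets.

The smallest mean squared error for the quantile level is
\[
v_n:=\bbe\Var(U_0\mid\cG_n^\rnd).
\]
If $X$ takes values in $\{1,\dots,m\}$, the smallest probability of misreading
the category is
\[
e_n^\bullet:=\min\big\{\bbp(\hat X\ne X_0):\hat X\text{ is
$\cG_n^\bullet$-measurable}\big\},\qquad\bullet\in\{\gen,\app,\rnd\}.
\]
Both definitions allow the estimator to know the law of $X$.

\subsection{Assumptions on the Dependence}

The upper bound needs a mixing condition. Let $\cF_t:=\sigma(U_s:s\le t)$.

\begin{definition}
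The series satisfies \emph{condition (M)} if there are numbers $\psi_k\ge0$
with $\Sigma:=\sum_{k\ge1}\psi_k<\infty$ such that, for all $k\ge1$ and all
Borel sets $A\subset(0,1)$,
\[
\big|\bbp(U_k\in A\mid\cF_0)-|A|\big|\le\psi_k|A|\qquad\text{a.s.}
\]
\end{definition}

By passing to regular conditional distributions, the inequality extends to
random sets $A$ determined by $\cF_0$. In particular, the $U_t$ are a.s.\
distinct. The lower bound needs smoothness on some interval of values.

\begin{definition}\label{def:smooth}
Let $Z$ be a stationary series with values in an open interval $I$, and let
$J\subset I$ be a bounded open interval. We call $Z$ \emph{smooth on $J$} if
there is $b\ge1$ such that, for every $N$, the vector $(Z_t)_{|t|\le N}$ has a
positive density $e^{-H}$ on $I^{2N+1}$ with the following properties.
\begin{itemize}
\item[(S1)] On $J$, the density of $Z_0$ lies between $1/b$ and $b$. Given
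$Z_0=z\in J$, any $\ell$ other coordinates have a joint density bounded by
$b^\ell$.
\item[(S2)] For every set $Q$ of indices and all fixed values of the other
coordinates, $H$ is a $C^2$ function of $(z_t)_{t\in Q}\in J^Q$ whose Hessian
has operator norm at most $b$.
\item[(S3)] $\bbe\big(|\partial_0H|\,\big|\,Z_0=z\big)\le b$ for $z\in J$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:ex}
\begin{itemize}
\item[(i)] Condition (M) holds if $X$ has summable $\psi$-mixing coefficients.
It also holds if $U$ is a Markov chain whose transition density $\kappa$ is
bounded away from zero and infinity.
\item[(ii)] If $U$ is a Markov chain and $\kappa$ is positive and $C^2$ on
$[0,1]^2$, then $U$ is smooth on $(0,1)$.
\item[(iii)] A stationary Gaussian series whose spectral density is bounded
away from zero is smooth on every bounded open interval.
\end{itemize}
\end{proposition}

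\begin{proof}
(i) The $\psi$-mixing coefficients satisfy
$|\bbp(X_k\in B\mid X_s,s\le0)-\bbp(X_k\in B)|\le\psi_k\bbp(X_k\in B)$.
Integrating the nonnegative function $x\mapsto\bbp(U_k\in A\mid X_k=x)$ gives
(M). If $1/b\le\kappa\le b$, Doeblin's bound shows that the law of $U_{k-1}$
given $U_0$ is within total variation distance $(1-1/b)^{k-1}$ of the uniform
law. One further transition gives (M) with $\psi_k=b(1-1/b)^{k-1}$.

(ii) The joint density of $\ell+1$ coordinates is a product of $\ell$
multi-step transition densities, each at most $\max\kappa$. Moreover
$H=-\sum_t\log\kappa(u_t,u_{t+1})$ has bounded first derivatives and a
tridiagonal Hessian with bounded entries.

(iii) All covariance matrices, and hence all conditional covariance matrices,
have eigenvalues at least some $c>0$. This gives (S1) and (S2). The variable
$\partial_0H$ is jointly Gaussian with $Z_0$, centered, and has variance at
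most $1/c$. This gives (S3).
\end{proof}

\subsection{An Estimator Based on Walks through the Patterns}\label{sec:est}

Put $L:=\lfloor n/2\rfloor$ and $B_k:=\{(k-1)L+1,\dots,kL\}$ for $k\ge1$. The
patterns contain all comparisons within $\{0\}\cup B_1$ and within each
$B_k\cup B_{k+1}$.

Given signs $\varepsilon_1,\varepsilon_2,\ldots\in\{-1,1\}$, we define times
$t_k\in B_k$ and winding numbers $w_k\in\bbz$, starting from $t_0=w_0=0$.
\begin{itemize}
\item If $\varepsilon_k=1$, let $t_k$ be the time of the smallest value in
$B_k$ above $U_{t_{k-1}}$, and let $w_k=w_{k-1}$. If there is no such value,
let $t_k$ be the time of the smallest value in $B_k$, and let $w_k=w_{k-1}+1$.
\item If $\varepsilon_k=-1$, let $t_k$ be the time of the largest value in
$B_k$ below $U_{t_{k-1}}$, and let $w_k=w_{k-1}$. If there is no such value,
let $t_k$ be the time of the largest value in $B_k$, and let $w_k=w_{k-1}-1$.
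\end{itemize}
In other words, the values are placed on a circle, and the walk moves to the
nearest value of the next block in the prescribed direction. Let
\[
\tau:=\min\big\{16L,\ \inf\{k:w_k<0\}\big\}.
\]
A step has length about $1/L$ on average. Hence the net number of downward
steps needed to pass the level zero is an estimate of $LU_0$. One walk has an
error of order $L^{-1/2}$, like a rank. The gain comes from averaging over
walks with different slopes.

\begin{definition}
Independently of the data, let $\omega$ be uniform on $[1/4,1/2]$ and, given
$\omega$, let the signs be i.i.d.\ with mean $-\omega$. Write
$\bbe^\varepsilon$ for the average over $\omega$ and the signs, with the data
held fixed. The estimator $\hat U_n$ is the point of $[0,1]$ closest to
\[
-\frac1L\,\bbe^\varepsilon\sum_{k=1}^{\tau}\varepsilon_k .
\]
\end{definition}

This is a deterministic function of the patterns of length $n$ of
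$U_0,\dots,U_{4n^2}$.

\section{Limit Theorems}\label{sec:LT}

We first bound the error of $\hat U_n$ under short range dependence. We then
show that no estimator has a better rate for smooth series.

\subsection{The Upper Bound in an SRD Regime}

The first lemma says that the values of a block have almost the void
probabilities of a Poisson process.

\begin{lemma}\label{lem:void}
Under (M) there are $c,C$, depending only on $\Sigma$, such that for every
$L\ge1$ and every Borel set $A\subset(0,1)$ determined by $\cF_0$,
\[
\big|\bbp(U_1,\dots,U_L\notin A\mid\cF_0)-e^{-L|A|}\big|
\le\frac CL\,e^{-cL|A|}.
\]
\end{lemma}

\begin{proof}
We work conditionally on $\cF_0$ and may assume $a:=|A|>0$. Let $T$ be the
first $t\ge1$ with $U_t\in A$, and let $y_j:=\bbp(T>j)$. Then
\[
y_j-(1-a)y_{j-1}
=-\bbe\Big[(1_A(U_j)-a)\Big(1-\sum_{i<j}1_{\{T=i\}}\Big)\Big].
\]
By (M) and stationarity, the absolute value is at most
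$a\psi_j+a\sum_{i<j}\psi_{j-i}\bbp(T=i)$. These bounds sum over $j$ to at most
$2\Sigma a$, so $|y_\ell-(1-a)^\ell|\le2\Sigma a$ for every $\ell$. If
$\ell\le\lceil1/a\rceil\le2/a$, then $|(1-a)^\ell-e^{-a\ell}|\le a$, and
therefore
\[
|y_\ell\,e^{a\ell}-1|\le Ka,\qquad K:=e^2(2\Sigma+1).
\]

Suppose $a\le a_0:=1/(2K)$. Split $\{1,\dots,L\}$ into $r\le aL+1$ intervals of
length at most $\lceil1/a\rceil$, and apply the last bound to each interval,
conditionally on its past. We obtain $(1-Ka)^r\le y_Le^{aL}\le(1+Ka)^r$, and so
\[
|y_L-e^{-aL}|\le Kar\,e^{Kar-aL}\le Ka(aL+1)\,e^{1/2-aL/2}
\le\frac CL\,e^{-aL/4}.
\]
If $a>a_0$, apply this to a subset of $A$ of measure $a_0$. Both $y_L$ and
$e^{-aL}$ are then at most $Ce^{-a_0L/4}$, which implies the claim because
$a\le1$.
\end{proof}

The second lemma bounds the time that a process with drift spends near a point.

\begin{lemma}\label{lem:occ}
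Let $(D_k)_{k\ge0}$ be adapted to $(\cH_k)$, with increments $\xi_k$. Assume
that, for some $0<\delta\le1$ and all $k$,
\[
\bbe(e^{c_0|\xi_k|}\mid\cH_{k-1})\le C_0,\qquad
\bbp(\xi_k\ge1\mid\cH_{k-1})\ge c_0,\qquad
\bbe(\xi_k\mid\cH_{k-1})\ge\delta .
\]
Then for every $c>0$ there is $C=C(c,c_0,C_0)$ such that
$\sum_{k\ge0}\bbe\,e^{-c|D_k-y|}\le C/\delta$ for all real $y$.
\end{lemma}

\begin{proof}
For small $\mu>0$ we have
$\bbe(e^{-\mu\xi_k}\mid\cH_{k-1})\le1-\mu\delta+C\mu^2$. Hence $e^{-\mu D_k}$
is a supermartingale for $\mu=c_1\delta$, where $c_1=c_1(c_0,C_0)>0$.

Call $k$ a visit if $|D_k-y|\le1$. After a visit, $D_{k+3}\ge y+2$ with
conditional probability at least $c_0^3$. From there, by the maximal
inequality, there is no further visit with conditional probability at least
$1-e^{-\mu}$. At most three visits $k$ can have no visit at or after time
$k+3$. Thus the expected number of visits is at most
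$3c_0^{-3}(1-e^{-\mu})^{-1}\le C/\delta$. Apply this with $y+j$, $j\in\bbz$, in
place of $y$ and sum with the weights $e^{-c(|j|-1)}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $X$ be stationary and satisfy (M). There is $C$, depending only on
$\Sigma$, such that for all $n\ge2$
\[
\bbe\big((\hat U_n-U_0)^2\mid\cF_0\big)\le C\,\frac{\log n}{n^2}
\qquad\text{a.s.}
\]
In particular, $v_n\le C\log n/n^2$.
\end{theorem}

\begin{proof}
We work conditionally on $\cF_0$ and may assume that $L$ is large. Put
\[
S_k:=L(U_{t_k}+w_k),\qquad G_k:=|S_k-S_{k-1}| .
\]
Then $S_0=LU_0$ and $S_k=S_{k-1}+\varepsilon_kG_k$, and $w_k<0$ is equivalent
to $S_k<0$. Let $(\omega',\varepsilon')$ be an independent copy of
$(\omega,\varepsilon)$. It defines a second walk through the same data, which
we mark by primes. Let $\cH_k$ be generated by $\cF_{kL}$, by $\omega,\omega'$
and by the first $k$ signs of both walks. We write $\bbp_k$, $\bbe_k$ and
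$\Cov_k$ for conditioning on $\cH_{k-1}$, $\varepsilon_k$ and $\varepsilon'_k$.

\emph{Step 1: single steps.} For $0\le x<L$, the event $\{G_k>x\}$ says that
the values of $B_k$ avoid an arc of length $x/L$ which is known at the start of
the block. For $x\ge L$ the event is empty. By Lemma \ref{lem:void},
\begin{equation}\label{eq:gap}
|\bbp_k(G_k>x)-e^{-x}|\le\frac CL\,e^{-cx}\quad(x\ge0),
\qquad\text{hence}\qquad|\bbe_kG_k-1|\le\frac CL .
\end{equation}
Let $d_k$ be the distance of $S_k-S'_k$ from $L\bbz$. We use the identity
\[
\Cov_k(G_k,G'_k)=\int_0^\infty\!\!\int_0^\infty
\big[\bbp_k(G_k>x,G'_k>y)-\bbp_k(G_k>x)\,\bbp_k(G'_k>y)\big]\,dx\,dy .
\]
If $x+y<d_{k-1}$, the two arcs are disjoint. Lemma \ref{lem:void}, applied to
their union, and \eqref{eq:gap} bound the absolute value of the integrand by
$CL^{-1}e^{-c(x+y)}$. For all other $x,y$ it is at most $Ce^{-c\max(x,y)}$.
Therefore
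\begin{equation}\label{eq:cov}
|\Cov_k(G_k,G'_k)|\le\frac CL+Ce^{-cd_{k-1}} .
\end{equation}
By \eqref{eq:gap}, the increments of $S$ have uniformly exponential conditional
tails and conditional mean $-\omega+O(1/L)$ given $\cH_{k-1}$. Since
$\omega\ge1/4$ and $S_0\le L$, a small fixed $\mu>0$ satisfies
\begin{equation}\label{eq:ld}
\bbe\,e^{\mu S_k}\le e^{\mu L-\mu k/8}\qquad(k\ge0).
\end{equation}

\emph{Step 2: the error of one walk.} The process
$M_k:=\sum_{j\le k}\varepsilon_j(G_j-\bbe_jG_j)$ is an $(\cH_k)$-martingale,
and
\begin{equation}\label{eq:dec}
-\sum_{k\le\tau}\varepsilon_k-LU_0
=M_\tau-S_\tau+\sum_{k\le\tau}\varepsilon_k(\bbe_kG_k-1).
\end{equation}
The last sum is bounded by $C$, by \eqref{eq:gap} and $\tau\le16L$. If
$S_\tau>0$, then $\tau=16L$, so \eqref{eq:ld} gives $\bbe(S_\tau^+)^2\le C$.
On $\{k\le\tau\}$ we have $S_{k-1}\ge0$. Hence
\[
\bbe(S_\tau^-)^2
\le\sum_{k\ge1}\bbe\Big[1_{\{k\le\tau\}}\big((G_k-S_{k-1})^+\big)^2\Big]
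\le C\sum_{k\ge1}\bbe\,e^{-c|S_{k-1}|}\le C,
\]
where the last step is Lemma \ref{lem:occ} for $-S$ with $\delta=1/8$. Now
apply $\bbe^\varepsilon$ to \eqref{eq:dec}. By Jensen's inequality, it remains
to prove $\bbe(\bbe^\varepsilon M_\tau)^2\le C\log L$.

\emph{Step 3: two walks rarely meet.} The two walks are independent given the
data. By the orthogonality of martingale increments and \eqref{eq:cov},
\[
\bbe(\bbe^\varepsilon M_\tau)^2=\bbe(M_\tau M'_{\tau'})
=\bbe\sum_{k\le\tau\wedge\tau'}\varepsilon_k\varepsilon'_k\Cov_k(G_k,G'_k)
\le C+C\,\bbe\sum_{0\le k<\tau\wedge\tau'}e^{-cd_k}.
\]
In the last sum $S_k,S'_k\ge0$. By \eqref{eq:ld}, the expected number of $k$
with $\max(S_k,S'_k)>3L/2$ is bounded. For all other $k$ we have
$d_k=|D_k-y|$, where $D_k:=S_k-S'_k$ and $y\in\{-L,0,L\}$.

Condition on $\omega,\omega'$, and assume by symmetry that
$\Delta:=\omega'-\omega>0$. The increments of $D$ have conditional mean
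$\Delta+O(1/L)$, which is at least $\Delta/2$ if $\Delta\ge C_1/L$ with $C_1$
large. An increment is at least $1$ if $\varepsilon_k=1$, $\varepsilon'_k=-1$
and $G_k\ge1$, and this has conditional probability bounded below. So Lemma
\ref{lem:occ} applies when $\Delta\ge C_1/L$. For smaller $\Delta$ we bound
each of the $16L$ terms by one. In both cases
\[
\bbe\Big(\sum_{0\le k<16L}e^{-c|D_k-y|}\,\Big|\,\omega,\omega'\Big)
\le C\min\Big(L,\frac1{|\omega-\omega'|}\Big).
\]
Since $|\omega-\omega'|$ has a bounded density, the right-hand side has
expectation at most $C\log L$.
\end{proof}

The limit theorems of \cite{SF} assume absolute regularity. In that setting,
thinning the series gives the following bound.

\begin{corollary}\label{cor:beta}
Let $X$ be stationary with absolute regularity coefficients $\beta(g)$. With an
absolute constant $C$, for all integers $1\le g\le n/2$,
\[
v_n\le C\,\frac{g^2\log n}{n^2}+4n^2\beta(g).
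\]
If $\beta$ decays geometrically, then $v_n=O(\log^3n/n^2)$.
\end{corollary}

\begin{proof}
The patterns of length $n$ determine the patterns of length $\lfloor n/g\rfloor$
of $(U_{gj})_j$. The estimator built from the latter uses at most $4n^2+1$
terms. The coefficients of $U$ are at most those of $X$. By induction on the
number of terms, their joint law is therefore within total variation distance
$4n^2\beta(g)$ of the law of independent uniform variables. The squared error
is at most one, so Theorem \ref{thm:upper} with $\Sigma=0$ gives the bound. For
the last claim, take $g$ to be a large multiple of $\log n$.
\end{proof}

\subsection{The Lower Bound for Smooth Series}

We now show that the logarithm cannot be removed. The statement concerns the
decision whether an observation exceeds a threshold, since this form is needed
for categorical data.

\begin{theorem}\label{thm:lower}
Let $Z_t=\phi(U_t)$ with $\phi$ continuous and strictly increasing, and assume
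that $Z$ is smooth on $J$. For every compact interval $J_0\subset J$ there is
$c>0$ such that, for all large $n$, all $\theta\in J_0$ and all
$A\in\cG_n^\rnd$,
\begin{equation}\label{eq:thr}
\bbp\big(A\,\triangle\,\{Z_0>\theta\}\big)\ge c\,\frac{\sqrt{\log n}}{n}.
\end{equation}
Consequently, $v_n\ge c\log n/n^2$ for large $n$.
\end{theorem}

\begin{proof}
By approximation, it suffices to treat events $A$ determined by the comparisons
with $|s|,|t|\le N$, provided that the constants do not depend on $N$. Choose
an open interval $J'\supset J_0$ and $\eta>0$ such that the
$2\eta$-neighborhood of $J'$ lies in $J$. Put $R:=\eta n$ and assume $R\ge2$.

\emph{Step 1: a distance adapted to the comparisons.} A \emph{path} is a
sequence of distinct times $0=s_0,s_1,\dots,s_\ell$ in $[-N,N]$ with
$|s_j-s_{j-1}|<n$. For a vector $z=(z_t)_{|t|\le N}$, its \emph{length} is
$n\sum_j|z_{s_j}-z_{s_{j-1}}|$. Let $\rho_t(z)$ be the smallest length of a
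path ending at $t$. This is a Lipschitz function of $z$, with Lipschitz
constant at most $n$ in the variable $z_t$. Moreover,
\begin{equation}\label{eq:rho}
\rho_0=0,\qquad\rho_t\ge n|z_t-z_0|,\qquad
|\rho_s-\rho_t|\le n|z_s-z_t|\quad\text{if }|s-t|<n .
\end{equation}
We claim that, for $r\ge1$ and $z_0\in J$,
\begin{equation}\label{eq:vol}
\bbe\big(\#\{t\ne0:\rho_t(Z)\le r\}\mid Z_0=z_0\big)\le Cr^2 .
\end{equation}
Let $K:=8ebr$. By \eqref{eq:rho} and (S1), the times with $|t|\le Kn$
contribute at most $2Kn\cdot2br/n\le Cr^2$. A path to any other time has
$\ell>K$ steps. There are at most $(2n)^\ell$ paths with $\ell$ steps. By (S1)
and the formula for the volume of an $\ell_1$-ball, each of them has length at
most $r$ with probability at most $b^\ell(2r/n)^\ell/\ell!$. The remaining
contribution is therefore at most
\[
\sum_{\ell>K}\frac{(4br)^\ell}{\ell!}
\le\sum_{\ell>K}\Big(\frac{4ebr}{\ell}\Big)^\ell\le1 .
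\]

\emph{Step 2: a vector field that preserves all comparisons.} Define
\[
V_t(z):=\Big(\log\frac{R}{\max(\rho_t(z),1)}\Big)^+ .
\]
Then $V_0=\log R$. By \eqref{eq:rho}, $V_t=0$ if $|z_t-z_0|\ge\eta$, and
$V_s=V_t$ on every hyperplane $\{z_s=z_t\}$ with $|s-t|<n$.

Let $h$ be a $C^1$ function with compact support in $J'$. Condition on the set
$Q:=\{t:Z_t\in J\}$ and on the coordinates outside $Q$; only the case $0\in Q$
matters. The remaining coordinates range over the cube $J^Q$, with density
proportional to $e^{-H}$. Comparisons involving a time outside $Q$ are constant
on this cube. Up to a null set, $A$ is thus a union of the convex polytopes
into which the above hyperplanes cut the cube. The Lipschitz field
$h(z_0)e^{-H}(V_t)_{t\in Q}$ has zero normal component on every face of these
polytopes, including the faces of the cube. The divergence theorem gives, after
averaging over the conditioning,
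\begin{equation}\label{eq:ibp}
\log R\cdot\bbe\big[1_Ah'(Z_0)\big]
=\bbe\big[1_Ah(Z_0)\,(\log R\cdot\partial_0H-W)\big],\qquad
W:=\sum_{t\in Q\setminus\{0\}}(\partial_tV_t-V_t\,\partial_tH).
\end{equation}
The required integrability follows from (S3) and the next step.

\emph{Step 3: the second moment of $W$.} Keep the conditioning, and also fix
$Z_0=z_0\in J'$. Write $\delta_t:=\partial_t-\partial_tH$, so that
$\partial_s\delta_t=\delta_t\partial_s-\partial_s\partial_tH$. Each $V_t$
vanishes when $z_t$ is near an endpoint of $J$. Integrating by parts first in
$z_s$ and then in $z_t$, we obtain for $s,t\in Q\setminus\{0\}$
\begin{equation}\label{eq:iso}
\int(\delta_sV_s)(\delta_tV_t)\,e^{-H}
=\int\big(\partial_tV_s\,\partial_sV_t
+V_sV_t\,\partial_s\partial_tH\big)\,e^{-H}.
\end{equation}
This holds first for smooth fields with the same vanishing property, and then
for our Lipschitz field by mollification.

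For $s\ne t$, the product $\partial_tV_s\,\partial_sV_t$ vanishes almost
everywhere. Indeed, suppose that $z_s\ne z_t$ and, say, $\rho_s\ge\rho_t$.
Every path to $t$ through $s$ has length at least
$\rho_s+n|z_s-z_t|>\rho_t$. Near this point, $\rho_t$ is therefore a minimum
over paths that avoid $s$, and it does not depend on $z_s$.

Sum \eqref{eq:iso} over $s,t$, use (S2), and average over $Q$ and the
coordinates outside $Q$. This gives
\[
\bbe(W^2\mid Z_0=z_0)\le\sum_{t\ne0}
\bbe\Big(\frac{n^2}{\rho_t^2}\,1_{\{1\le\rho_t\le R\}}+bV_t^2
\,\Big|\,Z_0=z_0\Big).
\]
We split the values of $\rho_t$ into $[0,2)$ and the intervals $[2^j,2^{j+1})$,
$j\ge1$. By \eqref{eq:vol},
\begin{equation}\label{eq:W}
\bbe(W^2\mid Z_0=z_0)\le C\sum_{j\ge0,\ 2^j\le R}
\Big(n^2+4^j\log^2\frac R{2^j}\Big)\le Cn^2\log n .
\end{equation}

\emph{Step 4: conclusion.} Let $\varphi$ be the density of $Z_0$ and
$q(z):=\varphi(z)\,\bbp(A\mid Z_0=z)$. By \eqref{eq:ibp}, \eqref{eq:W}, (S1)
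and (S3),
\[
\Big|\int h'q\Big|\le\Lambda\int|h|,\qquad\Lambda:=\frac{Cn}{\sqrt{\log n}} .
\]
Hence $q$ has a version that is $\Lambda$-Lipschitz on $J'$. Put
$x_0:=1/(4b\Lambda)$. For large $n$ we have $\theta\pm x_0\in J'$ for all
$\theta\in J_0$, and
\[
\bbp\big(A\,\triangle\,\{Z_0>\theta\}\big)
\ge\int_0^{x_0}\big[q(\theta-x)+\varphi(\theta+x)-q(\theta+x)\big]\,dx
\ge x_0\Big(\frac1b-2\Lambda x_0\Big)=\frac{x_0}{2b}.
\]
This is \eqref{eq:thr}. Finally, let $\tilde U$ be $\cG_n^\rnd$-measurable and
let $J_0$ have positive length. Then
\[
\bbe|\tilde U-U_0|\ge\int_{\phi^{-1}(J_0)}
\bbp\big(\{\tilde U>u\}\,\triangle\,\{U_0>u\}\big)\,du
\ge c\,\frac{\sqrt{\log n}}n,
\]
and the bound on $v_n$ follows from Jensen's inequality.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} and Proposition \ref{prop:ex} give
our first main result.

\begin{corollary}\label{cor:main}
Let $X$ be i.i.d., or let $X$ be a stationary Markov chain with continuous $F$
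such that the copula of $(X_0,X_1)$ has a positive $C^2$ density on $[0,1]^2$.
Then
\[
v_n\asymp\frac{\log n}{n^2},
\]
and $\hat U_n$ attains this rate.
\end{corollary}

\begin{remark}\label{rem:arma}
A causal and invertible Gaussian ARMA series is geometrically absolutely
regular \cite{Mo}, and its spectral density is bounded away from zero. For such
series, Theorem \ref{thm:lower} and Corollary \ref{cor:beta} give
$c\log n/n^2\le v_n\le C\log^3n/n^2$. We do not determine the power of the
logarithm in this case.
\end{remark}

\section{Application: The Treatment of Ties in Categorical Data}\label{sec:app}

In Sections \ref{sec:keep} and \ref{sec:noise}, $X$ is a stationary Markov
chain on $\{1,\dots,m\}$, $m\ge2$, whose transition matrix $P$ has positive
entries. Its marginal law is $(p_1,\dots,p_m)$, and
$\theta_i:=p_1+\dots+p_i$. This includes independent data, which is the model
used for the flood classes in the spatial approach of \cite{SF}.

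\subsection{Keeping Ties or Breaking Them by Order of Appearance}
\label{sec:keep}

For $I\subset\{1,\dots,m\}$, let $r_I$ be the spectral radius of the matrix
obtained from $P$ by deleting the rows and columns in $I$. We put $r_I:=0$ if
nothing remains. Define
\[
\lambda_\gen:=\max_{1\le i<m}r_{\{i,i+1\}}^2,\qquad
\lambda_\app:=\max_{1\le i<m}r_{\{i\}}\,r_{\{i+1\}} .
\]
By the Perron--Frobenius theorem, $0\le\lambda_\gen<\lambda_\app<1$. For
independent data, $r_I=1-\sum_{i\in I}p_i$.

\begin{theorem}\label{thm:exp}
For a stationary Markov chain on $\{1,\dots,m\}$ with positive transition
probabilities, for $\bullet\in\{\gen,\app\}$ and $n\ge m$,
\[
c\,\lambda_\bullet^{\,n}\le e_n^\bullet\le C\,n^2\lambda_\bullet^{\,n}.
\]
\end{theorem}

Exponential decay at some rate already follows from the result of \cite{HN} for
a single window. The theorem gives the exact rates for the whole sequence.

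\begin{proof}
For $m=2$, the signs of the increments determine every non-constant sequence,
so $e_n^\gen=0=\lambda_\gen$. In all other cases $\lambda_\bullet>0$.

We use two consequences of the positivity of $P$. The probability that $n-1$
given consecutive values avoid $I$ is of order $r_I^n$. Also, two events that
depend on disjoint time intervals have a joint probability within constant
factors of the product of their probabilities.

For $s_1\le s_2$, let $E_i^\gen(s_1,s_2)$ be the event that the $n-1$ values
before $s_1$ and the $n-1$ values after $s_2$ avoid $\{i,i+1\}$. Let
$E_i^\app(s)$ be the event that the $n-1$ values before $s$ avoid $i+1$ and the
$n-1$ values after $s$ avoid $i$. Their probabilities are of order
$r_{\{i,i+1\}}^{2n}$ and $(r_{\{i\}}r_{\{i+1\}})^n$, uniformly in the times.

\emph{Lower bound.} On $E_i^\gen(0,0)$, respectively $E_i^\app(0)$, the two
choices $X_0=i$ and $X_0=i+1$ produce the same pattern sequence. Given all
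other observations, each choice has probability at least $c$. Every estimator
fails for one of them.

\emph{Upper bound.} Let $\hat X$ be the largest value of $x_0$ among all
sequences $x\in\{1,\dots,m\}^\bbz$ with the observed patterns. Call $a$ an
\emph{anchor} if $(X_a,\dots,X_{a+m-1})=(m,m-1,\dots,1)$. Strict descents are
visible under both treatments, so every such $x$ has the same values at these
$m$ times. The comparisons with these values then force $x_t=X_t$ for
$a\le t<a+n$. For a large fixed $K$, there are anchors $a^-\in[-Kn,-1]$ and
$a^+\in[1,Kn]$, except on an event of probability at most
$Ce^{-cKn}\le C\lambda_\bullet^{\,n}$.

Suppose that these anchors exist and $\hat X\ne X_0$. Choose $x$ with the
observed patterns and $x_0>X_0$. Call $t\in(a^-,a^+)$ \emph{raised} if
$x_t>X_t$. All raised times lie in $[a^-+n,a^+)$. Since $x=X$ on
$[a^+,a^++n)$, any time with $x_t>X_t$ at distance less than $n$ from a raised
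time is itself raised. Let $i<m$ be the largest value of $X$ at a raised time.
Let $s_1$ and $s_2$ be the first and the last raised time with this value.

Consider generalized patterns, and let $t$ be one of the $n-1$ times before
$s_1$. If $X_t=i$, then $x_t=x_{s_1}>i$, contrary to the choice of $s_1$. If
$X_t=i+1$, then $x_t>x_{s_1}\ge i+1$, contrary to the choice of $i$. The same
argument applies after $s_2$. Hence $E_i^\gen(s_1,s_2)$ occurs.

Consider treatment c). If $s_2<t<s_2+n$ and $X_t=i$, then $x_t\ge x_{s_2}>i$,
contrary to the choice of $s_2$. If $s_2-n<t<s_2$ and $X_t=i+1$, then
$x_t>x_{s_2}\ge i+1$, contrary to the choice of $i$. Hence $E_i^\app(s_2)$
occurs.

A union bound over $i$ and $s_1,s_2\in[-Kn,Kn]$ finishes the proof.
\end{proof}

\begin{remark}
The five flood classes of \cite[Table 1]{SF} have the nominal probabilities
$0.5$, $0.3$, $0.133$, $0.033$ and $0.034$. For independent data with this law,
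$\lambda_\gen=0.933^2\approx0.870$ and
$\lambda_\app=0.967\cdot0.966\approx0.934$. Asymptotically, treatment c) needs
windows about twice as long as generalized patterns for the same error.
\end{remark}

\subsection{Breaking Ties by Noise}\label{sec:noise}

Under treatment b), the rate depends on whether the dynamics mark the boundary
between two adjacent categories.

\begin{definition}
The categories $i$ and $i+1$ are \emph{twins} if $P_{i,j}=P_{i+1,j}$ and
$P_{j,i}/p_i=P_{j,i+1}/p_{i+1}$ for all $j$. Equivalently, $(X_{-1},X_1)$ has
the same conditional law given $X_0=i$ as given $X_0=i+1$.
\end{definition}

\begin{theorem}\label{thm:rand}
For a stationary Markov chain on $\{1,\dots,m\}$ with positive transition
probabilities,
\[
e_n^\rnd\asymp
\begin{cases}
\sqrt{\log n}\,/\,n&\text{if some two adjacent categories are twins,}\\
1/n&\text{otherwise.}
\end{cases}
\]
The bound $e_n^\rnd\le C\sqrt{\log n}/n$ holds for every stationary series on
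$\{1,\dots,m\}$ that satisfies (M).
\end{theorem}

\begin{proof}
In the Markov case, $U$ is a Markov chain with transition density
$\kappa(u,v)=P_{i,j}/p_j$, where $i=F^{-1}(u)$ and $j=F^{-1}(v)$. It satisfies
(M) by Proposition \ref{prop:ex}.

\emph{General upper bound.} Estimate $X_0$ by
$1+\#\{i<m:\hat U_n>\theta_i\}$, and let $\sigma_n^2$ be the bound in Theorem
\ref{thm:upper}. That bound holds conditionally on $U_0$. By Chebyshev's
inequality, the error probability is at most
\[
\sum_{i<m}\int_0^1\min\Big(1,\frac{\sigma_n^2}{(u-\theta_i)^2}\Big)\,du
\le4(m-1)\sigma_n .
\]

\emph{Lower bound with twins.} If $i$ and $i+1$ are twins, $\kappa$ does not
change when either argument moves within $J:=(\theta_{i-1},\theta_{i+1})$.
Hence $H$ is constant on the cubes in (S2), and $\partial_0H=0$ on $J$. Since
$\kappa$ is bounded, (S1) holds as well. Thus $U$ is smooth on $J$. Apply
\eqref{eq:thr} with $\theta=\theta_i$ and $A=\{\hat X>i\}$.

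\emph{Lower bound without twins.} Let $I$ be the interval of length $1/(4n)$
centered at $\theta_1$. With probability at least $1/2$, no $U_t$ with
$0<|t|<n$ lies in $I$. On this event, moving $U_0$ within $I$ changes no
pattern, so every estimator fails on one half of $I$. The density of $U_0$
given all other $U_t$ is bounded below. Hence $e_n^\rnd\ge c/n$.

\emph{Upper bound without twins.} It suffices to decide, for each fixed $i<m$,
whether $U_0>\theta:=\theta_i$, with error probability $O(1/n)$. We locate
$\theta$ as a change point along the ordered values of one window.

Since $i$ and $i+1$ are not twins, there is $f:\{1,\dots,m\}^2\to[-1,1]$ such
that $f(X_{-1},X_1)$ has a negative mean given $X_0=i$ and a positive mean
given $X_0=i+1$. Let $f_t^-$ and $f_t^+$ be the minimum and the maximum of
$f(F^{-1}(u),F^{-1}(v))$ over all $u,v\in(0,1)$ with $|u-U_{t-1}|\le\eta$ and
$|v-U_{t+1}|\le\eta$. By dominated convergence we can fix
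$0<\eta<\min(p_i,p_{i+1})/3$ such that
\[
\bbe(f_0^+\mid X_0=i)<0<\bbe(f_0^-\mid X_0=i+1).
\]

Let $\tilde U_t$ be the rank of $U_t$ among $U_0,\dots,U_{n-1}$, divided by
$n+1$. Let $\mathcal T$ be the set of even numbers in $[2,n-2]$, and put
\[
T(u):=\sum_{t\in\mathcal T}
f\big(F^{-1}(\tilde U_{t-1}),F^{-1}(\tilde U_{t+1})\big)\,1_{\{U_t\le u\}} .
\]
The numbers $T(U_s)$, $0\le s<n$, are functions of the pattern. Let $\hat s$
minimize $T(U_s)$ among all $s$ with $|\tilde U_s-\theta|\le2\eta$. We decide
for $U_0>\theta$ if $U_0>U_{\hat s}$.

The chain $U$ is geometrically mixing. By Chebyshev's inequality, applied in
the first case to the empirical distribution function on a fixed finite grid,
the following hold with probability $1-O(1/n)$:
\begin{equation}\label{eq:good}
\max_t|\tilde U_t-U_t|\le\eta,\qquad
\sum_{t\in\mathcal T,\,X_t=i+1}f_t^-\ge cn,\qquad
\sum_{t\in\mathcal T,\,X_t=i}f_t^+\le-cn .
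\end{equation}
Under the first of these conditions and for large $n$, the largest
$U_s\le\theta$ takes part in the minimization. Hence
$T(U_{\hat s})\le T(\theta)$, and also $|U_{\hat s}-\theta|\le3\eta$. If
$U_0=\theta+x$ with $x>0$ and the decision is wrong, it follows that
\[
T^-(y):=\sum_{t\in\mathcal T}f_t^-\,1_{\{\theta<U_t\le\theta+y\}}\le0
\qquad\text{for some }y\in[x,3\eta].
\]

Condition on $X$, on $U_0$ and on the $U_t$ with odd $t$, and suppose that the
second condition in \eqref{eq:good} holds. The $f_t^-$, $t\in\mathcal T$, are
then fixed. The $U_t$ with $t\in\mathcal T$ and $X_t=i+1$ are independent and
uniform on $(\theta,\theta+p_{i+1})$. Therefore $T^-(y)/y$ is a martingale as
$y$ decreases from $p_{i+1}$ to $x$. Doob's inequality for the submartingale
$\exp(-\mu xT^-(y)/y)$ bounds the probability of the last display by
\[
\bbe\,e^{-\mu T^-(x)}\le
\exp\Big(\frac{x}{p_{i+1}}\sum_{t\in\mathcal T,\,X_t=i+1}
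\big(e^{-\mu f_t^-}-1\big)\Big)\le e^{-cnx},
\]
if $\mu>0$ is small and fixed. The case $U_0=\theta-x$ is symmetric, with
$-f_t^+$ in place of $f_t^-$. Integration over the uniform law of $U_0$ gives
an error probability $O(1/n)$.
\end{proof}

\subsection{The Dependence between Two Series}

Ordinal pattern dependence and the total score of \cite{SF} are estimated from
the pattern sequences of two series. By the Cram\'er--Rao inequality, the
Fisher information in these sequences limits the efficiency of every such
statistic. We show that, at independence, its loss is governed by the
reconstruction errors.

Let $(X_t,Y_t)$ be i.i.d.\ pairs whose law has the density
\begin{equation}\label{eq:alt}
1+\vartheta\,f_X(x)f_Y(y)
\end{equation}
with respect to the product of two fixed marginal laws. The scores $f_X$ and
$f_Y$ are bounded, with mean zero and variance one. At $\vartheta=0$, a sample
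of $N$ pairs has Fisher information $N$. Fix a treatment $\bullet$ of ties,
with independent noise for the two series in case b). Let $I_N$ be the Fisher
information at $\vartheta=0$ in the two pattern sequences of the sample. Put
$\ell_X:=\bbe\Var(f_X(X_0)\mid\cG_n^\bullet)$, and define $\ell_Y$ in the same
way from the patterns of $Y$.

\begin{theorem}\label{thm:fisher}
In the model \eqref{eq:alt}, for every $n\ge2$, all limit points of $1-I_N/N$
as $N\to\infty$ lie between $\max(\ell_X,\ell_Y)$ and $\ell_X+\ell_Y$. In
particular, these limit points have the following orders in $n$.
\begin{itemize}
\item[(i)] Let both series have the same positive marginal law on
$\{1,\dots,m\}$, and let $f_X,f_Y$ be injective. Then the order is
$e_n^\bullet$, that is, $\lambda_\gen^{\,n+o(n)}$ for generalized patterns,
$\lambda_\app^{\,n+o(n)}$ for treatment c) and $\sqrt{\log n}/n$ for
treatment b).
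\item[(ii)] Let the marginal laws be continuous, and let each score be
$\sqrt{12}\,(F-1/2)$ for the respective distribution function $F$ (the
Farlie--Gumbel--Morgenstern family). Then the order is $\log n/n^2$.
\end{itemize}
\end{theorem}

\begin{proof}
The observation takes finitely many values, with probabilities that are
polynomials in $\vartheta$. Its score at $\vartheta=0$ is the conditional
expectation of $\sum_tf_X(X_t)f_Y(Y_t)$. At $\vartheta=0$ the two series are
independent. Hence the score is $\sum_t\hat f_{X,t}\hat f_{Y,t}$, where
$\hat f_{X,t}$ is the conditional expectation of $f_X(X_t)$ given the patterns
of $X_1,\dots,X_N$, and likewise for $Y$.

Let $\Gamma_X$ be the covariance matrix of the residuals
$f_X(X_t)-\hat f_{X,t}$, $1\le t\le N$. The $\hat f_{X,t}$ then have covariance
matrix $\mathrm{Id}-\Gamma_X$, so $0\le\Gamma_X\le\mathrm{Id}$. The same holds
for $Y$. It follows that
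\[
I_N=\tr\big((\mathrm{Id}-\Gamma_X)(\mathrm{Id}-\Gamma_Y)\big),\qquad
N-I_N=\tr\Gamma_X+\tr\Gamma_Y-\tr(\Gamma_X\Gamma_Y),
\]
and $0\le\tr(\Gamma_X\Gamma_Y)\le\min(\tr\Gamma_X,\tr\Gamma_Y)$. By martingale
convergence, the $t$-th diagonal entry of $\Gamma_X$ tends to $\ell_X$ when $t$
and $N-t$ tend to infinity. Thus $\tr\Gamma_X/N\to\ell_X$, and similarly for
$Y$. This proves the first claim.

For (i), let $\pi_j:=\bbp(X_0=j\mid\cG_n^\bullet)$. Since $f_X$ is injective,
\[
\Var(f_X(X_0)\mid\cG_n^\bullet)
=\tfrac12\sum_{j,k}\pi_j\pi_k\big(f_X(j)-f_X(k)\big)^2
\]
lies within constant factors of $1-\sum_j\pi_j^2$, and hence of
$1-\max_j\pi_j$. The latter has expectation $e_n^\bullet$. Now apply Theorems
\ref{thm:exp} and \ref{thm:rand}. In case (ii), $\ell_X=\ell_Y=12v_n$, and
Corollary \ref{cor:main} applies.
\end{proof}

\section{Summary and Conclusions}

For independent data and for Markov chains with a smooth positive copula
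density, ordinal patterns of length $n$ determine the quantile level of an
observation with root mean squared error of order $\sqrt{\log n}/n$, and not
better. For independent data, a single window gives only $1/\sqrt n$. The
additional precision comes from the overlap of successive windows.

For categorical Markov chains with positive transition probabilities, the
results confirm that ties carry information, and they separate the customary
treatments. Keeping ties is best. Breaking them by order of appearance still
leaves an exponentially small error. Breaking them by noise leaves an error of
order at least $1/n$, whatever method is applied to the patterns afterwards.

Our rates are asymptotic in $n$, and the constants are not determined. They
refer to the whole pattern sequence, so a statistic that only uses pattern
frequencies may lose more. It remains open whether $n^2v_n/\log n$ converges,
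whether the gap in Remark \ref{rem:arma} can be closed, and what the rates are
under long range dependence.

\end{document}
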